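# A short proof of the Lyapunov characterization of strong nonlinear detectability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits strong nonlinear detectability, introduced by Guo, Moreno and Streif for discrete-time systems with possibly unbounded unknown inputs. We give a short, self-contained proof of their theorem that this property is equivalent to the existence of a (not necessarily continuous) incremental storage function. The converse direction consists of one induction on scalar sequences and one infimum over past transitions. It needs neither an auxiliary difference inclusion nor Sontag's $\mathcal{KL}$ lemma. Next, we shorten the proofs that detectability is equivalent to the existence of a robust unknown input state estimator, and that an exactly solved moving horizon scheme is such an estimator under their horizon condition. Detectability is imposed on all admissible solutions of finite length. This agrees with the original definition when the constraints are invariant, and some convention of this kind is shown to be unavoidable.

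## I. Introduction

When a system is driven by inputs that are neither measured nor bounded, a state estimate is useful only if its error does not depend on them. For linear systems, Hautus [2] identifies strong$^\ast$ detectability as the condition under which this can be achieved. Guo, Moreno and Streif [1] extend this condition to nonlinear discrete-time systems under the name of strong nonlinear detectability. Their main structural result [1, Theorem 5] characterizes it by an incremental storage function. They also show that it is equivalent to the existence of a robust unknown input state estimator (UISE) [1, Theorem 7], and they use the storage function to design a moving horizon estimator (MHE) [1, Theorem 9].

The hard part of this theory is the construction of the storage function. For input-to-state stability (ISS), the classical method [3] passes to an auxiliary system whose inputs are dominated by the state, proves that this system is uniformly asymptotically stable, and applies a converse theorem to it; see [4], [5] for discrete time. The recent work [6] restricts the inputs instead of changing the system. It keeps the reduction to asymptotic stability, which is followed by Sontag's $\mathcal{KL}$ lemma [7]. For incremental input/output-to-state stability, Allan, Rawlings and Teel [8] first convert an undiscounted estimate into a time-discounted one, and then define the storage function as a supremum over future trajectories. In [9], the time-discounted estimate is taken as the definition, so the conversion does not arise.

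The proof in [1] follows [8], and these two are the closest earlier works. It augments the output and the noise, obtains the conversion by modifying a difference inclusion from [8, Proposition 2.5], applies Sontag's lemma, and verifies a supremum formula along the lines of [8, Theorem 3.2]. In the present paper, these four steps are replaced by a direct argument. Our contributions are the following:

- We prove [1, Theorem 5] without invoking any result from stability theory. An elementary lemma leads from the undiscounted estimate straight to an exponential one. The storage function is then the least cost of reaching a pair of states. The proof also allows any decay rate to be prescribed, and it gives the dissipation inequality in maximum form. As in [1], continuity of the storage function is not asserted.
- We reprove [1, Theorem 7] by a compactness argument, which removes the case distinctions for optimization problems without a minimizer.
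- We reprove [1, Theorem 9] by a single telescoping sum, under the same horizon condition and the same assumption that global minimizers are computed.

All three results are stated for admissible solutions of finite length; see Section II and the Appendix. The linear case and the two-stage estimator of [1] are not treated.

Several ideas used here are classical. An infimum over the past is Willems' required supply [10]. Nonlinear rescalings that make decay exponential appear in [7], [11], and fading-memory estimates for ISS-type properties appear in [8], [12]. The cost comparison for estimators is taken from [1], [13], [14]. What we contribute is the direct proof of Lemma 4 and the short arguments in Section III.

Section II fixes the setting, and Section III contains the three theorems with their proofs. Section IV illustrates the construction, and Section V concludes.

*Notation:* The integers in $[a,b]$ form the set $\mathbb{I}_{[a,b]}$. The Euclidean norm is $\|\cdot\|$, and $\|\boldsymbol{v}\|_{[0,k]}:=\max_{j\in\mathbb{I}_{[0,k]}}\|v_j\|$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal{K}_\infty$ of the unbounded ones among them. We write $\kappa\in\mathcal{KL}$ if $\kappa(\cdot,k)\in\mathcal{K}$ for each integer $k\ge0$ and $\kappa(r,\cdot)$ is non-increasing with limit $0$ for each $r\ge 0$. Such a function is *summable* if $\sum_{k\ge0}\kappa(\cdot,k)$ is bounded above by a $\mathcal{K}$-function.

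## II. Problem setup

The system under study is

$$
x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k,v_k). \tag{1}
$$

Here $x_k\in\mathbb{X}$ is the state, $u_k\in\mathbb{U}$ the known input, $w_k\in\mathbb{R}^q$ the unknown input, $v_k\in\mathbb{V}$ the noise and $y_k\in\mathbb{Y}$ the output. The constraint sets are nonempty subsets of Euclidean spaces, and $\mathbb{X}\subseteq\mathbb{R}^n$ is closed, as in [1]. No regularity of $f$ or $h$ is needed.

A *solution of length* $k\ge0$ consists of states, noises and outputs at times $0,\dots,k$ and inputs at times $0,\dots,k-1$ that satisfy (1) and the constraints. A *pair of solutions* means two solutions of equal length with the same known input. The second one carries a tilde, and we write $\delta x_j:=x_j-\widetilde x_j$, and likewise $\delta v_j$ and $\delta y_j$.

The definitions in [1] are written for infinite solutions, but are also applied there to finite ones, e.g., in [1, Lemma 6]. We state them for finite solutions from the outset. The Appendix shows that nothing is lost in this way.

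**Definition 1 (Robust UISE [1]).** A sequence of maps $\hat x_k=\Psi_k(\bar x_0,\bar{\boldsymbol v}_{[0,k]},\boldsymbol u_{[0,k-1]},\bar{\boldsymbol y}_{[0,k]})$ is a robust UISE if, for some $\beta\in\mathcal{K}_\infty$, $\beta_0\in\mathcal{KL}$ and summable $\beta_v,\beta_y\in\mathcal{KL}$, the bound

$$
\beta(\|x_k-\hat x_k\|)\le\beta_0(\|x_0-\bar x_0\|,k)+\sum_{i=0}^k\bigl(\beta_v(\|v_{k-i}-\bar v_{k-i}\|,i)+\beta_y(\|y_{k-i}-\bar y_{k-i}\|,i)\bigr) \tag{2}
$$

holds for every solution of every length $k$ and all data $\bar x_0\in\mathbb{X}$, $\bar v_j\in\mathbb{V}$, $\bar y_j\in\mathbb{Y}$.

## III. Storage functions and unknown input state estimators

### A. Strong nonlinear detectability

**Definition 2 (Strong nonlinear detectability [1]).** We call (1) strongly nonlinearly detectable if, for some $\alpha\in\mathcal{K}_\infty$, $\alpha_0\in\mathcal{KL}$ and summable $\alpha_v,\alpha_y\in\mathcal{KL}$, every pair of solutions of every length $k$ satisfies

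$$
\alpha(\|\delta x_k\|)\le\alpha_0(\|\delta x_0\|,k)+\sum_{i=0}^k\bigl(\alpha_v(\|\delta v_{k-i}\|,i)+\alpha_y(\|\delta y_{k-i}\|,i)\bigr). \tag{3}
$$

A *transition* from $(x,\widetilde x)$ to $(x^+,\widetilde x^+)$ is a pair of solutions of length one, where the superscript $+$ marks the values at time $1$. The main theorem reads as follows.

**Theorem 3 (cf. [1, Theorem 5]).** Strong nonlinear detectability of (1), in the sense of Definition 2, is equivalent to the existence of $\alpha_1,\alpha_2\in\mathcal{K}_\infty$, $\sigma_v,\sigma_y\in\mathcal{K}$, $\mu\in(0,1)$ and $V:\mathbb{X}\times\mathbb{X}\to[0,\infty)$ with

$$
\alpha_1(\|x-\widetilde x\|)\le V(x,\widetilde x)\le\alpha_2(\|x-\widetilde x\|) \tag{4a}
$$

on $\mathbb{X}\times\mathbb{X}$ and, for every transition,

$$
V(x^+,\widetilde x^+)\le\mu V(x,\widetilde x)+\sigma_v(\|\delta v\|)+\sigma_v(\|\delta v^+\|)+\sigma_y(\|\delta y\|)+\sigma_y(\|\delta y^+\|). \tag{4b}
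$$

Moreover, any $\mu\in(0,1)$ can be prescribed, and the sum of the five terms in (4b) can be replaced by their maximum.

The proof rests on one observation. An error of size $r$ is explained either by a recent disturbance of size at least $r$, or by an error larger than $4r$ some $T$ steps earlier, where $T$ depends only on $r$. We therefore measure errors on a scale in which passing from $4r$ to $r$ gains the factor $\mu^T$.

**Lemma 4.** For every $\kappa\in\mathcal{KL}$ and $\mu\in(0,1)$, there is a $g\in\mathcal{K}_\infty$ with the following property. If $k\ge0$ and the nonnegative numbers $e_0,\dots,e_k$ and $a_0,\dots,a_k$ satisfy

$$
a_0\ge\max\{e_0,\kappa(e_0,0)\}, \tag{5a}
$$

$$
e_t\le\max\{\kappa(e_s,t-s),a_{s+1},\dots,a_t\},\qquad 0\le s<t\le k, \tag{5b}
$$

then

$$
g(e_k)\le\max_{j\in\mathbb{I}_{[0,k]}}\mu^{k-j}g(4a_j). \tag{6}
$$

*Proof.* For each integer $i$, pick an integer $T_i\ge1$ with $\kappa(2^{i+2},T_i)\le 2^{i-1}$. Set

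$$
g(0)=0,\qquad g(1)=1,\qquad g(2^i)=\mu^{T_i}g(2^{i+1}),
$$

and interpolate linearly between consecutive powers of $2$. Since $\mu^{T_i}\le\mu<1$, we have $g\in\mathcal{K}_\infty$. If $2^{i-1}<r\le2^i$, then $2^{i+1}<4r\le2^{i+2}$, so $T:=T_i$ satisfies

$$
\kappa(4r,T)<r,\qquad g(r)\le\mu^Tg(4r). \tag{7}
$$

We prove (6) by strong induction on $k$. We may assume $r:=e_k>0$. Take $T$ as in (7).

Suppose first that $a_j\ge r$ for some $j\in\mathbb{I}_{[0,k]}$ with $k-j\le T$. Then $g(r)\le\mu^Tg(4r)\le\mu^{k-j}g(4a_j)$, as required. This case always occurs if $k\le T$, because (5a) and (5b) with $s=0$ give $e_k\le\max_ja_j$.

Otherwise $k>T$, and (5b) with $s=k-T$, $t=k$ forces $\kappa(e_{k-T},T)\ge r>\kappa(4r,T)$. Hence $e_{k-T}>4r$, and (7) yields $g(r)\le\mu^Tg(e_{k-T})$. The induction hypothesis for $k-T$ now gives (6). ∎

*Proof of Theorem 3.* **Sufficiency:** For a pair of solutions, put $b_j:=\sigma_v(\|\delta v_j\|)+\sigma_y(\|\delta y_j\|)$. Iterating (4b) gives

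$$
V(x_k,\widetilde x_k)-\mu^kV(x_0,\widetilde x_0)\le\sum_{j=1}^k\mu^{k-j}(b_{j-1}+b_j)\le\sum_{i=0}^k2\mu^{i-1}b_{k-i}.
$$

By (4a), the estimate (3) holds with

$$
\alpha=\alpha_1,\quad\alpha_0(r,k)=\mu^k\alpha_2(r),\quad\alpha_v(r,i)=2\mu^{i-1}\sigma_v(r),\quad\alpha_y(r,i)=2\mu^{i-1}\sigma_y(r), \tag{8}
$$

and the last two functions are summable.

**Necessity:** Let $\bar\alpha_v,\bar\alpha_y\in\mathcal{K}$ bound $\sum_i\alpha_v(\cdot,i)$ and $\sum_i\alpha_y(\cdot,i)$, respectively. A sum of three terms is at most three times the largest, so (3) implies

$$
\|\delta x_k\|\le\max\bigl\{\kappa(\|\delta x_0\|,k),\ \gamma_v(\|\delta\boldsymbol v\|_{[0,k]}),\ \gamma_y(\|\delta\boldsymbol y\|_{[0,k]})\bigr\} \tag{9}
$$

with $\kappa:=\alpha^{-1}\circ3\alpha_0$, $\gamma_v:=\alpha^{-1}\circ3\bar\alpha_v$ and $\gamma_y:=\alpha^{-1}\circ3\bar\alpha_y$. Fix any $\mu\in(0,1)$ and take $g$ from Lemma 4. Define the *size* of a transition as

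$$
a:=\max\{\gamma_v(\|\delta v\|),\ \gamma_v(\|\delta v^+\|),\ \gamma_y(\|\delta y\|),\ \gamma_y(\|\delta y^+\|)\}.
$$

A *path* of length $k\ge0$ is a list of points $(x_j,\widetilde x_j)\in\mathbb{X}\times\mathbb{X}$, $j\in\mathbb{I}_{[0,k]}$, together with a transition from each point to the next. For a path, let $e_j:=\|\delta x_j\|$, let $a_0:=e_0+\kappa(e_0,0)$, and let $a_j$, $j\ge1$, be the size of the $j$-th transition.

For $s<t$, the transitions $s+1,\dots,t$ combine into a pair of solutions. Indeed, if two adjacent transitions carry different noises at their common point, we keep the noises and outputs of either one, which is possible because $v$ does not enter $f$. Hence (9) gives (5b), while (5a) holds by the choice of $a_0$. Now define

$$
V(x,\widetilde x):=\inf\ \max_{j\in\mathbb{I}_{[0,k]}}\mu^{k-j}g(4a_j), \tag{10}
$$

where the infimum runs over all paths, of any length $k\ge0$, that end at $(x,\widetilde x)$. We refer to the maximum in (10) as the cost of the path.

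Lemma 4 gives the lower bound in (4a) with $\alpha_1:=g$. The path of length zero gives the upper bound with $\alpha_2(r):=g(4r+4\kappa(r,0))$, which is of class $\mathcal{K}_\infty$. Finally, consider a transition of size $a$ from $(x,\widetilde x)$ to $(x^+,\widetilde x^+)$. Appending it to a path of cost $c$ that ends at $(x,\widetilde x)$ produces a path of cost $\max\{\mu c,g(4a)\}$. Taking the infimum over such paths, we get

$$
V(x^+,\widetilde x^+)\le\max\{\mu V(x,\widetilde x),\,g(4a)\}.
$$

This is the maximum form of (4b), with $\sigma_v:=g\circ4\gamma_v$ and $\sigma_y:=g\circ4\gamma_y$. ∎

We turn to the existence of estimators. Suppose that (3) holds, and fix $k$, the known input and the data $\bar x_0,\bar{\boldsymbol v}_{[0,k]},\bar{\boldsymbol y}_{[0,k]}$. As in [1], assign to each solution $\xi$ of length $k$ with this input the full information cost

$$
J(\xi):=\alpha_0(2\|x_0-\bar x_0\|,k)+\sum_{i=0}^k\bigl(\alpha_v(2\|v_{k-i}-\bar v_{k-i}\|,i)+\alpha_y(2\|y_{k-i}-\bar y_{k-i}\|,i)\bigr). \tag{11}
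$$

Every $\varphi\in\mathcal{K}$ satisfies $\varphi(r+s)\le\varphi(2r)+\varphi(2s)$. Applying this and the triangle inequality to each term in (3), we obtain for any two such solutions

$$
\alpha(\|x_k-\widetilde x_k\|)\le J(\xi)+J(\widetilde\xi). \tag{12}
$$

**Theorem 5 (cf. [1, Theorem 7]).** With Definitions 1 and 2, strong nonlinear detectability of (1) is equivalent to the existence of a robust UISE.

*Proof.* **Sufficiency:** For each solution $\xi$ as above, with final state $x_k$, the set

$$
B(\xi):=\{z\in\mathbb{X}:\ \alpha(\|x_k-z\|)\le2J(\xi)\}
$$

is compact. Among finitely many solutions, the final state of one with the least cost lies in all the corresponding sets, by (12). By compactness, all the sets $B(\xi)$ have a common point. Let $\hat x_k$ be such a point, or $\bar x_0$ if there is no solution with the given input. Then $\hat x_k$ depends only on the known input and the data, and $\alpha(\|x_k-\hat x_k\|)\le2J(\xi)$ for every $\xi$. This is (2) with $\beta=\alpha$ and $\beta_\diamond(r,i)=2\alpha_\diamond(2r,i)$ for $\diamond\in\{0,v,y\}$.

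**Necessity:** We repeat the argument of [1], [8]. Given a pair of solutions, supply the estimator with the initial state, noises and outputs of the second one. For that solution the right-hand side of (2) vanishes, so $\hat x_k=\widetilde x_k$. For the first solution, (2) then takes the form (3). ∎

### B. MHE-based robust UISE

We recall the scheme of [1]. Suppose that (4) holds, fix a horizon $N\ge1$, and put $N_k:=\min(k,N)$. At time $k$, the MHE minimizes

$$
\mu^{N_k}\alpha_2(2\|\widetilde x_{k-N_k}-\bar x_{k-N_k}\|)+\sum_{i=0}^{N_k}2\mu^{i-1}\bigl(\sigma_v(2\|\widetilde v_{k-i}-\bar v_{k-i}\|)+\sigma_y(2\|\widetilde y_{k-i}-\bar y_{k-i}\|)\bigr) \tag{13}
$$

over all solutions on the window $\mathbb{I}_{[k-N_k,k]}$ with the given known input. The estimate $\hat x_k$ is the final state of a minimizer, and the priors are $\bar x_t:=\hat x_t$ for $t\ge1$.

**Theorem 6 (cf. [1, Theorem 9]).** Assume that (4) holds, that the minimum of (13) is always attained, and that for some $\rho\in(0,1)$

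$$
2\mu^N\alpha_2\bigl(2\alpha_1^{-1}(r)\bigr)\le\rho r\qquad\text{for all }r>0. \tag{14}
$$

Then the MHE is a robust UISE.

*Proof.* Put $\lambda:=\max\{\mu,\rho^{1/N}\}<1$ and

$$
E_k:=\alpha_1(\|x_k-\hat x_k\|),\qquad d_j:=\sigma_v(2\|v_j-\bar v_j\|)+\sigma_y(2\|y_j-\bar y_j\|).
$$

The cost (13) is the cost (11) on the window, with the gains (8). By (12) and optimality, $E_k$ is at most twice the cost of the true solution. Hence

$$
E_k\le2\mu^{N_k}\alpha_2(2\|x_{k-N_k}-\bar x_{k-N_k}\|)+\frac4\mu\sum_{j=k-N_k}^k\lambda^{k-j}d_j .
$$

For $k>N$, the first term is at most $\lambda^NE_{k-N}$ by (14). For $k\le N$, it is at most $2\lambda^k\alpha_2(2\|x_0-\bar x_0\|)$. Divide by $\lambda^k$ and telescope along $k,k-N,k-2N,\dots$, down to the first index not exceeding $N$. Each time $j$ belongs to at most two of the windows involved, so

$$
E_k\le2\lambda^k\alpha_2(2\|x_0-\bar x_0\|)+\frac8\mu\sum_{j=0}^k\lambda^{k-j}d_j .
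$$

This is a bound of the form (2) with summable gains. ∎

## IV. Example

The following system shows that the scale $g$ cannot in general be a power function:

$$
x^a_{k+1}=w_k,\qquad x^b_{k+1}=\frac{x^b_k}{1+x^b_k},\qquad y_k=x^a_k+v_k,
$$

with $\mathbb{X}=\mathbb{R}\times[0,\infty)$, $\mathbb{V}=[-1,1]$ and $\mathbb{Y}=\mathbb{R}$. Here $|\delta x^a_k|\le|\delta v_k|+|\delta y_k|$. Also, $x^b_k=\alpha_0(x^b_0,k)$, where $\alpha_0(r,k):=r/(1+kr)$ is increasing and subadditive in $r$. Thus (3) holds with this $\alpha_0$, with $\alpha(r)=r$ and with $\alpha_v(r,i)=\alpha_y(r,i)=2^{-i}r$.

Compare the solutions starting at $(0,1)$ and $(0,0)$ with zero input and noise. Their outputs agree, and their distance at time $k$ is $1/(k+1)$. Therefore any storage function satisfying (4) must have

$$
\alpha_1(2^{-m})\le\mu^{2^m-1}\alpha_2(1),\qquad m=0,1,2,\dots
$$

In Lemma 4, we may take $T_i=\lceil6\cdot2^{-i}\rceil$, since $\kappa(r,k)=3\alpha_0(r,k)\le 3/k$. This gives $g(2^{-m})=\mu^{12(2^m-1)}$, which matches the necessary decay up to a constant factor in the exponent.

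## V. Conclusions

We have derived the Lyapunov characterization of strong nonlinear detectability from one scalar induction and an infimum over past transitions. The existence of a robust UISE and, under the horizon condition, the robustness of the exactly solved MHE both follow from the single inequality (12). Our construction does not ensure that this horizon condition can be met, a difficulty already noted in [1, Remark 10]. Conditions under which the storage function (10) is continuous are left for future work.

## Appendix

This appendix compares finite and infinite solutions. It is not used in the proofs above.

If the constraints are invariant, i.e., $f(\mathbb{X}\times\mathbb{U}\times\mathbb{R}^q)\subseteq\mathbb{X}$ and $h(\mathbb{X}\times\mathbb{V})\subseteq\mathbb{Y}$, then every finite solution can be continued forever with arbitrary admissible inputs. Definitions 1 and 2 then coincide with those of [1].

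For general constraints, call (1) *$\infty$-detectable* if (3) is required only along pairs of infinite solutions. Call a transition *extendable* if it is the first step of such a pair.

**Proposition 7.** The system (1) is $\infty$-detectable if and only if the storage function condition of Theorem 3 holds with (4b) restricted to extendable transitions. This restriction cannot be dropped in general.

*Proof.* Every transition along a pair of infinite solutions is extendable, so the sufficiency part of Theorem 3 applies unchanged. For necessity, admit only extendable transitions in paths. The transitions $s+1,\dots,t$ of a path, followed by a continuation of the last one, form a pair of infinite solutions. Hence (9) still gives (5b), and the rest of the proof is the same.

For the last claim, take $\mathbb{X}=[-1,1]$, $\mathbb{U}=\mathbb{V}=\mathbb{Y}=\{0\}$, $f(x,u,w)=2x$ and $h=0$. Every infinite solution has $x_j\equiv0$, so the system is $\infty$-detectable. If (4b) held for all transitions, the finite solutions $x_j=2^{j-k}$ and $\widetilde x_j=0$, $j\in\mathbb{I}_{[0,k]}$, would give $\alpha_1(1)\le\mu^k\alpha_2(2^{-k})$ for every $k$, which is impossible. ∎

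Finally, the unrestricted condition (4) implies detectability in the sense of Definition 2, which in turn implies $\infty$-detectability. Thus, for every system for which [1, Theorem 5] holds with infinite solutions, the two notions of detectability agree and that statement is covered by Theorem 3.
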